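\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\opt}{{\rm opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}

\title{The price of inexact scores in regression\\ by quantum leverage score sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum computer can sample the rows of a matrix according to their leverage scores without computing the scores. In Shao's regression algorithm, the scores of the sampled rows are estimated afterwards, and this dominates the quantum cost. We determine how far this step can be weakened. Suppose that a matrix of sufficiently large rank $r$, with arbitrarily many rows, is accessed only through the sampler, its rows, and score estimates with worst-case error factor $e^{\pm\gamma}$. For $(1+\eps)$-approximate least squares with $\eps\le1/8$, there is a sharp threshold at $\sinh^2\gamma=\eps$. Below it by any constant factor, the usual $O(r\log r+r/\eps)$ samples suffice. Above it by any constant factor, $\Theta(r^3\eps^{-2}\min\{\gamma^2,\gamma,\log r\})$ samples are necessary and sufficient. In particular, regression is possible with no scores at all, and it then takes $\Theta(r^3\log r/\eps^2)$ samples. If the sampler and the rows can be queried coherently, the complexity above the threshold is $\widetilde\Theta(\gamma r^2/\eps)$ for $1/r\le\gamma\le1$.
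\end{abstract}

\section{Introduction}

Leverage score sampling reduces a least-squares problem of rank $r$ to one with $O(r\log r+r/\eps)$ rows \cite{DMM06,DMMS11,EKN26}. The scores play two roles in this reduction. They decide which rows are drawn, and they decide how each drawn row is rescaled. A classical algorithm computes one set of approximate scores and uses it for both purposes. The sampled objective is then unbiased, however rough the approximations are.

Shao \cite{Shao23} observed that a quantum computer separates the two roles. From a block-encoding of an $n\times d$ matrix, it can draw a row from the leverage score distribution at cost $\widetilde O(\mathcal K\sqrt{\min(n,d)/r})$, without learning any score. Here $\mathcal K=T\alpha/\sigma_r$, where $T$ and $\alpha$ are the cost and normalization of the block-encoding and $\sigma_r$ is the least nonzero singular value. To solve a regression problem, \cite[Algorithm 2]{Shao23} draws $O(r\log r+r/\eps)$ rows, estimates their scores to constant relative error, and rescales the rows by these estimates. For tall matrices, only the estimation needs a cost polynomial in $n$.

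It is therefore natural to ask whether the estimates can be made coarser, or dropped, in return for more samples or better post-processing. We answer this question with matching upper and lower bounds.

\subsection{Main result}

Let $A\in\R^{n\times d}$ have rank $r$ and rows $a_1^T,\ldots,a_n^T$. Its row leverage scores are $\ell_i=a_i^T(A^TA)^+a_i$, and its leverage score state is
\[
\ket{\LR}=\sum_{i=1}^n\sqrt{\ell_i/r}\,\ket i .
\]
Numbers $\tilde\ell_i$ are \emph{estimates of precision $\gamma$} if $e^{-\gamma}\ell_i\le\tilde\ell_i\le e^{\gamma}\ell_i$ for all $i$. By $\gamma=\infty$ we mean that no estimates are supplied. For $b\in\R^n$, put $Z(x)=\|Ax-b\|^2$, with minimum $Z_\opt=Z(x_\opt)$.

\begin{prob}\label{prob}
Given $n,d,r,\eps,\gamma$ and access to $A$, $b$ and arbitrary estimates of precision $\gamma$, output a vector $x$ such that $Z(x)\le(1+\eps)Z_\opt$ with probability at least $2/3$.
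\end{prob}

We consider two kinds of access.
\begin{itemize}
\item \emph{Measured samples.} The algorithm receives independent tuples $(i,a_i,b_i,\tilde\ell_i)$, where $i$ has probability $\ell_i/r$. This is the information collected by \cite[Algorithm 2]{Shao23}.
\item \emph{Coherent queries.} The algorithm may apply a black-box unitary that maps $\ket0$ to $\ket{\LR}$, and a row oracle $\ket i\ket0\mapsto\ket i\ket{a_i,b_i,\tilde\ell_i}$. Inverses and controlled versions are allowed, and each application counts as one query.
\end{itemize}
Let $S(r,\eps,\gamma)$ and $Q(r,\eps,\gamma)$ be the least numbers of samples and of queries that solve Problem~\ref{prob} for all $n$ and $d$. Other computation is free and exact.

\begin{thm}[Proposition \ref{prop:below} and Theorems \ref{thm:upper}, \ref{thm:lower}, \ref{thm:log}]\label{thm:intro1}
Fix $\theta\in(0,1]$. Let $0<\eps\le1/8$ and $r\ge150/\theta^2$. The following hold with constants depending only on $\theta$.
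\begin{enumerate}
\item If $\sinh^2\gamma\le(1-\theta)\eps$, then $S(r,\eps,\gamma)=O(r\log r+r/\eps)$.
\item If $\sinh^2\gamma\ge(1+\theta)\eps$, including the case $\gamma=\infty$, then
\[
S(r,\eps,\gamma)=\Theta\!\left(\frac{r^3}{\eps^2}\min\{\gamma^2,\gamma,\log r\}\right).
\]
\end{enumerate}
\end{thm}

The first part is a routine combination of known facts, included to locate the threshold. Our contribution is both directions of the second part. On crossing the threshold, the complexity jumps from $\widetilde O(r/\eps)$ to $\Theta(r^3/\eps)$. Coherent access reduces the jump but does not remove it.

\begin{thm}[Theorems \ref{thm:coherent} and \ref{thm:lower}]\label{thm:intro2}
Under the assumptions of Theorem \ref{thm:intro1}(2), $Q(r,\eps,\gamma)=\Omega(\min\{\gamma,1\}r^2/\eps)$. If also $\gamma\le1$, then $Q(r,\eps,\gamma)=\widetilde O((\gamma r^2+r)/\eps)$.
\end{thm}

\begin{table}[h]
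\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
{\bf Precision} & {\bf Measured samples} & {\bf Coherent queries}\\ \hline
below the threshold & $O(r\log r+r/\eps)$ & $O(r\log r+r/\eps)$\\ \hline
above it, $\gamma\le1$ & $\Theta(\gamma^2r^3/\eps^2)$ & $\widetilde\Theta(\gamma r^2/\eps)$ if $\gamma\ge1/r$\\ \hline
$1\le\gamma\le\ln r$ & $\Theta(\gamma r^3/\eps^2)$ & $\Omega(r^2/\eps)$\\ \hline
$\gamma\ge\ln r$, or no scores & $\Theta(r^3\log r/\eps^2)$ & $\Omega(r^2/\eps)$\\ \hline
\end{tabular}
\caption{The complexity of Problem \ref{prob}, with $r$ and $\eps$ as in Theorem \ref{thm:intro1}.}
\end{table}

These results have two consequences for the algorithm of \cite{Shao23}. First, its estimation step can be removed, and the number of sampler calls remains independent of $n$. That number then has to grow from $\widetilde O(r/\eps)$ to $\Theta(r^3\log r/\eps^2)$. Second, a guarantee of constant relative error is not enough for the algorithm as stated. For any fixed relative error and all small $\eps$, no post-processing of its $O(r\log r+r/\eps)$ samples works for all admissible estimates. Relative error $O(\sqrt\eps)$ is needed. With that change, the running time in \cite[Theorem 13]{Shao23} remains valid, as we check after Proposition \ref{prop:below}.

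The lower bounds use $0/1$ matrices on which regression amounts to learning a distribution $\pi$ in $\chi^2$ distance from samples of the complementary distribution $(1-\pi_j)/r$. The upper bounds choose weights that make the leverage scores of the sampled rows nearly equal. Such weights can be far from the correct ones. A trace inequality, Lemma \ref{lem:trace}, shows that a suitable choice gives a good solution nevertheless.

The lower bounds concern tall matrices, with $n$ a large polynomial in $r/\eps$, and worst-case errors in the estimates. They treat the sampler as a black box. They do not apply to algorithms that use the block-encoding for other purposes, or that examine the auxiliary register left by the circuit of \cite{Shao23}.

\subsection{Related works}

When the sampling probabilities are known, $O(r\log r+r/\eps)$ independent samples are optimal. The first term is forced by coupon collecting, and the second by a result of Chen and Price \cite{CP19}. To our knowledge, this was also the best lower bound for unknown probabilities, and no $(1+\eps)$ guarantee was known in that case. Ma, Mahoney and Yu \cite{MMY15} studied leverage sampling without rescaling. Their estimator is centred near a weighted least-squares solution, which in general is not $x_\opt$. Derezi\'nski and Warmuth \cite{DW18} showed that averaging over volume samples needs no rescaling and uses $O(r^2/\eps)$ rows. A volume sample has the leverage scores as its marginals, so Theorem \ref{thm:intro1} shows that the correlations between its rows are essential for this bound. The use of Kantorovich-type inequalities to control wrong weights goes back at least to Tukey \cite{Tukey48}.

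In the quantum setting, Apers and Gribling \cite{AG23} and Song, Yin and Zhang \cite{SYZ23} removed the factor $\mathcal K$ from spectral approximation and regression by working with row queries. Their costs grow as $\sqrt n$. Their model has no sampler, and neither does the regression lower bound in \cite[Proposition 19]{Shao23}.

Equalizing leverage scores is known as Tyler's M-estimator \cite{Tyler87} or radial isotropic position \cite{Barthe98,Forster02}. Its log-determinant potential appears in \cite{Barthe98,HM13}, and Hamilton and Moitra \cite{HM19} proved a stability bound for it in the Paulsen problem. We add a term depending on $b$ to this potential, and we bound the regression error directly. Our coherent algorithm adapts the box-constrained Newton method for matrix and operator scaling \cite{CMTV17,AGLOW18}, which Gribling and Nieuwboer \cite{GN22} made quantum for matrix scaling. The lower bounds follow Assouad's hypercube method \cite{Yu97}. Their coherent part is related to the lower bound for learning a distribution in \cite{ACGN23}, and it uses the hardness of approximate counting \cite{AKKT20,BR20}.

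\subsection{Outline of this paper}

Section \ref{sec:pre} collects known tools and treats precisions below the threshold. Sections \ref{sec:measured} and \ref{sec:coherent} give the algorithms for measured samples and for coherent queries. Section \ref{sec:lower} proves the lower bounds.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\tr X^TY$. The symbol $\preceq$ is the semidefinite order, $[n]=\{1,\ldots,n\}$ and $y_+=\max\{y,0\}$. In our theorems, $\widetilde O$ hides powers of $\log(r/\eps)$. We assume $r\ge3$ throughout.

\section{Preliminaries}\label{sec:pre}

\subsection{Some results on quantum computing}

\begin{lem}[Multivariate mean estimation {\cite[Theorem 3.3]{CHJ22}}]\label{lem:mean}
Let $X(i)\in\R^D$ satisfy $\|X(i)\|\le1$. Given a unitary preparing $\sum_i\sqrt{p_i}\ket i$ and an oracle for $X$, one can estimate every coordinate of $\sum_ip_iX(i)$ to within $\nu$, with total failure probability $\eta$, using $\nu^{-1}{\rm polylog}(D,1/\nu,1/\eta)$ queries.
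\end{lem}

For a nonempty set $T\subseteq[n']$, let $\ket T$ be the uniform superposition over $T$. Let $G_T$ be the reflection on ${\rm span}\{\ket0,\ldots,\ket{n'}\}$ that exchanges $\ket0$ and $\ket T$ and fixes their orthogonal complement.

\begin{lem}[A consequence of {\cite[Theorem 1]{BR20}}]\label{lem:count}
Let $k<k'\le2k$ and $n'\ge5k$, and put $h=\min\{k^{1/3},\sqrt{n'/k}\}$. Suppose an algorithm makes $q$ queries to $G_T$ and to the membership oracle of $T$. Its acceptance probabilities for uniformly random $T$ of size $k$ and of size $k'$ differ by $O(\sqrt{q/h})$.
\end{lem}

\begin{proof}
By the cited theorem, distinguishing the two sizes with bounded error takes $\Omega(h)$ queries to the membership oracle and to an arbitrary unitary preparing $\ket T$. One controlled use of such a unitary and one of its inverse implement $G_T$. If the acceptance probabilities differ by $\eta$, then $O(\eta^{-2})$ runs distinguish the sizes, where each run permutes $[n']$ at random. Hence $q/\eta^2=\Omega(h)$.
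\end{proof}

\subsection{Leverage scores}

We use the matrix Chernoff bound \cite{Tropp12} in the following form. If $X_1,\ldots,X_q$ are independent $D\times D$ matrices with mean $I$ and $0\preceq X_s\preceq RI$, then
\begin{equation}\label{eq:chernoff}
\Pr\Big[\Big\|\frac1q\sum_sX_s-I\Big\|>\eta\Big]\le2De^{-q\eta^2/(3R)},\qquad0<\eta\le1 .
\end{equation}

The scores and the problem are unchanged if we restrict $x$ to the row space of $A$ and change basis there. For the analysis we may thus use \emph{normalized coordinates}, in which $d=r$ and $A^TA=I$. In these coordinates,
\[
\ell_i=\|a_i\|^2,\qquad Z(x)=Z_\opt+\|x-x_\opt\|^2 .
\]
For a sampled row, the unit vector $u=a_i/\|a_i\|$ satisfies $r\,\E uu^T=I$. We index the samples by $s\in[q]$ and write $a_s,b_s,\ell_s,u_s$ for their data. Put $\widehat\Sigma=\frac rq\sum_su_su_s^T$. By \eqref{eq:chernoff}, if $q\ge100r\ln r$, then the event
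\begin{equation}\label{eq:good}
\mathcal G:\qquad\|\widehat\Sigma-I\|\le5\sqrt{r\ln r/q}\le1/2
\end{equation}
has probability at least $0.99$. On $\mathcal G$ the sampled rows span the row space, so an algorithm can find a basis of it.

\begin{lem}\label{lem:sample}
Fix $f\in[1/\Gamma,\Gamma]^n$, and let $x_f$ minimize $\sum_if_i(a_i^Tx-b_i)^2$. Draw $q\ge100r\ln r$ samples, and let $\hat x$ minimize $\sum_s(f_s/\ell_s)(a_s^Tx-b_s)^2$. With probability at least $0.98$,
\[
\|A(\hat x-x_f)\|^2\le400\,\Gamma^4(r/q)Z_\opt .
\]
\end{lem}

\begin{proof}
Use normalized coordinates. Let $\rho=b-Ax_f$ and $g=\frac rq\sum_sf_s\rho_sa_s/\ell_s$. The normal equations give $\E g=0$, so
\[
\E\|g\|^2\le\frac rq\sum_if_i^2\rho_i^2\le\frac{\Gamma r}q\sum_if_i\rho_i^2\le\frac{\Gamma^2r}qZ_\opt .
\]
We have $\hat x-x_f=(\frac rq\sum_sf_su_su_s^T)^{-1}g$, and on $\mathcal G$ the inverse has norm at most $2\Gamma$. Markov's inequality completes the proof.
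\end{proof}

\begin{prop}\label{prop:below}
If $\theta,\eps\in(0,1]$ and $\sinh^2\gamma\le(1-\theta)\eps$, then $S(r,\eps,\gamma)=O(r\log r+r/(\theta^2\eps))$.
\end{prop}

\begin{proof}
Weight the samples by $1/\tilde\ell_s$. This is Lemma \ref{lem:sample} with $f_i=\ell_i/\tilde\ell_i$, and $f_i=1$ on zero rows. Let $F=\diag(f)$ and $\rho=b-Ax_f$. Since $F^2+I\preceq2\cosh\gamma\,F$ and $A^TF\rho=0$,
\[
\|F\rho\|\|\rho\|\le\cosh\gamma\;\rho^TF\rho=\cosh\gamma\;(b-Ax_\opt)^TF\rho\le\cosh\gamma\,\sqrt{Z_\opt}\,\|F\rho\| .
\]
This gives the Kantorovich bound $Z(x_f)\le\cosh^2\gamma\,Z_\opt$. Equivalently,
\[
\|A(x_f-x_\opt)\|\le\sinh\gamma\,\sqrt{Z_\opt}\le(1-\theta/2)\sqrt{\eps Z_\opt}.
\]
With the stated number of samples, Lemma \ref{lem:sample} adds at most $(\theta/2)\sqrt{\eps Z_\opt}$.
\end{proof}

By \cite[Theorem 10(2)]{Shao23} and successive halving of the error parameter, estimating $\ell_i$ to precision $\gamma$ costs $\widetilde O(\mathcal K/(\gamma\sqrt{\ell_i}))$. A sampled row has $\E\ell_i^{-1/2}=\frac1r\sum_i\sqrt{\ell_i}\le\sqrt{n/r}$. For $\gamma=\sqrt\eps/2$, all the estimates needed in Proposition \ref{prop:below} therefore have expected cost $\widetilde O(\mathcal K\sqrt{nr}/\eps^{3/2})$. This is within the bound of \cite[Theorem 13]{Shao23}.

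\section{Regression from measured samples}\label{sec:measured}

Let $B\in\R^{q\times r}$ contain the sampled rows, written in a basis of their span, and let $y\in\R^q$ contain their labels. For positive weights $w\in\R^q$, with $W=\diag(w)$, define
\[
Z_w(x)=\sum_sw_s(a_s^Tx-b_s)^2,\qquad Z_w^*=\min_xZ_w(x),\qquad\ell_s(w)=w_sa_s^T(B^TWB)^{-1}a_s .
\]
Let $x(w)$ be the minimizer of $Z_w$. The numbers $\ell_s(w)$ are the leverage scores of $W^{1/2}B$, and they sum to $r$.

\begin{lem}\label{lem:trace}
For positive weights $w,\hat w$, let $f_s=w_s/\hat w_s$ and $\hat x=x(\hat w)$. Then
\[
Z_w(\hat x)-Z_w^*\le Z_{\hat w}^*\sum_sf_s\big(\ell_s(w)-\ell_s(\hat w)\big).
\]
\end{lem}

\begin{proof}
After rescaling the rows and changing basis, we may assume that all $\hat w_s=1$ and $B^TB=I$. Let $\rho=y-B\hat x$, so that $B^T\rho=0$ and $\|\rho\|^2=Z^*_{\hat w}$. The case $\rho=0$ is trivial. Otherwise, put $F=\diag(f)$ and
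\[
P=FB(B^TFB)^{-1}B^TF\succeq0 .
\]
The left side of the claim equals $\rho^TP\rho$. The columns of $B$ together with $\rho/\|\rho\|$ are orthonormal, so
\[
\rho^TP\rho/\|\rho\|^2\le\tr P-\tr B^TPB .
\]
Finally, $\tr P=\sum_sf_s\ell_s(w)$ and $\tr B^TPB=\tr B^TFB=\sum_sf_s\ell_s(\hat w)$.
\end{proof}

Suppose that $y$ is not in the column space of $B$. For $0\le\delta\le1$, define
\begin{equation}\label{eq:Phi}
\Phi_\delta(w)=\ln\det(B^TWB)+\delta\ln Z_w^*-\frac{r+\delta}q\sum_s\ln w_s .
\end{equation}
The first two terms equal $(1-\delta)\ln\det(B^TWB)+\delta\ln\det([B\ y]^TW[B\ y])$. By the Cauchy--Binet formula, $\Phi_\delta$ is therefore convex in the variables $\ln w_s$.

\begin{lem}\label{lem:box}
Let $\hat w$ minimize $\Phi_\delta$ over a compact box $\mathcal W$ of positive weights, and let $\hat x=x(\hat w)$. For every $w\in\mathcal W$, with $f_s=w_s/\hat w_s$,
\[
Z_w(\hat x)-Z_w^*\le\delta Z_w(\hat x)+Z^*_{\hat w}\sum_sf_s\Big(\ell_s(w)-\frac{r+\delta}q\Big).
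\]
\end{lem}

\begin{proof}
Differentiation gives
\[
\hat w_s\,\partial_s\Phi_\delta(\hat w)=\ell_s(\hat w)+\delta\,\frac{\hat w_s(a_s^T\hat x-b_s)^2}{Z^*_{\hat w}}-\frac{r+\delta}q .
\]
These numbers sum to zero. The optimality condition $\sum_s(w_s-\hat w_s)\partial_s\Phi_\delta(\hat w)\ge0$ thus becomes
\[
\sum_sf_s\ell_s(\hat w)\ge\frac{r+\delta}q\sum_sf_s-\delta\,\frac{Z_w(\hat x)}{Z^*_{\hat w}} .
\]
Substitute this into Lemma \ref{lem:trace}.
\end{proof}

In particular, the single vector $\hat x$ satisfies $(1-\delta)Z_w(\hat x)\le Z_w^*$ for \emph{every} $w\in\mathcal W$ whose leverage scores are at most $(r+\delta)/q$. This holds however large the box is, and it is the reason why the correct weights need not be identified.

\begin{algorithm}[h]
\caption{Regression from measured samples}\label{alg:measured}
\begin{algorithmic}[1]
\REQUIRE Samples with estimates of precision $\gamma$, and $\eps_1=c\eps$. The constants $c$ and $1/C$ are small.
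\STATE Draw $q=\lceil Cr^3\eps_1^{-2}\min\{\gamma^2,\gamma,\ln r\}\rceil$ samples. If $Bx=y$ has a solution, return it.
\STATE If $\gamma\le\ln r$, let $\mathcal W=\prod_s\frac r{q\tilde\ell_s}[e^{-\gamma},e^\gamma]$. Otherwise let $\mathcal W=[r/q,\,100nr]^q$.
\STATE Let $\delta=0$ if $\gamma\le1$, and $\delta=\eps_1$ otherwise.
\STATE Find a minimizer $\hat w$ of $\Phi_\delta$ over $\mathcal W$, and return $\hat x=x(\hat w)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
If $0<\eps\le1$ and $\sinh^2\gamma\ge\eps$, then Algorithm \ref{alg:measured} solves Problem \ref{prob} with $O(r^3\eps^{-2}\min\{\gamma^2,\gamma,\log r\})$ samples.
\end{thm}

\begin{proof}
The hypothesis gives $\gamma^2\ge\eps/2\ge\eps_1$, so $q\ge Cr^3/\eps_1$. Use normalized coordinates and work on $\mathcal G$. The ideal weights are $w_s=r/(q\ell_s)$. They lie in $\mathcal W$ when $\gamma\le\ln r$. Otherwise they do so with probability at least $0.99$, because $\Pr[\ell_s<1/(100nq)]\le1/(100q)$. Their leverage scores are
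\[
\ell_s(w)=\frac rq(1+\Delta_s),\qquad\Delta_s=u_s^T\widehat\Sigma^{-1}u_s-1,\qquad\sum_s\Delta_s=0 .
\]

We first show that, for an absolute constant $C_1$,
\begin{equation}\label{eq:moment}
\big(\E[|\Delta_s|^p1_{\mathcal G}]\big)^{1/p}\le C_1\sqrt{pr/q}\qquad(2\le p\le q/r).
\end{equation}
With $E=\widehat\Sigma-I$, we have $\Delta_s=-u_s^TEu_s+u_s^TE\widehat\Sigma^{-1}Eu_s$. On $\mathcal G$ the second term lies between $0$ and $50r\ln r/q=O(\sqrt{r/q})$. For the first term,
\[
u_s^TEu_s=\frac{r-1}q+\frac1q\sum_{s'\ne s}\big(r(u_s^Tu_{s'})^2-1\big).
\]
Given $u_s$, the summands are independent and centred, bounded by $r$ in absolute value, and of variance at most $r$. Bernstein's inequality bounds the $L^p$ norm by $O(\sqrt{pr/q}+pr/q)$. This proves \eqref{eq:moment}.

Next we show that, outside an event of probability $0.01$,
\begin{equation}\label{eq:tau}
Z_w(\hat x)-Z_w^*\le\tau Z_w(\hat x)\quad\text{with}\quad\tau=O(\eps_1).
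\end{equation}
This is trivial if the algorithm stops in step 1. Otherwise $Z^*_{\hat w}\le Z_w(\hat x)/\min_sf_s$, so by Lemma \ref{lem:box} we can take
\[
\tau=\delta+\frac1{\min_sf_s}\Big(\frac rq\sum_sf_s(\Delta_s-\delta/r)\Big)_+ .
\]
When $\gamma\le\ln r$, all $f_s$ lie in $[e^{-2\gamma},e^{2\gamma}]$.

\emph{Case $\gamma\le1$.} Here $\delta=0$. Since $\sum_s\Delta_s=0$, we may replace $f_s$ in the sum by $f_s-1=O(\gamma)$. By \eqref{eq:moment}, $\E[\tau1_{\mathcal G}]=O(\gamma r\sqrt{r/q})=O(\eps_1)$.

\emph{Case $1<\gamma\le\ln r$.} Put $p=4\gamma$ and $\eta=\delta/r$. For large $C$, the right side of \eqref{eq:moment} is at most $\eta/e$. Since $(\Delta_s-\eta)_+\le|\Delta_s|^p/\eta^{p-1}$, we get $\E[\tau1_{\mathcal G}]\le\delta+e^{4\gamma}r\eta e^{-p}=2\eps_1$.

\emph{Case $\gamma>\ln r$.} On $\mathcal G$, every $\Delta_s$ is at most $10\sqrt{r\ln r/q}\le\delta/r$. Hence $\tau=\eps_1$.

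In each case Markov's inequality gives \eqref{eq:tau}. Also $\E Z_w(x_\opt)\le Z_\opt$, so $Z_w^*\le100Z_\opt$ with probability at least $0.99$. For small $c$ we have $\tau\le1/2$, and then
\[
\tfrac12\|\hat x-x(w)\|^2\le Z_w(\hat x)-Z_w^*\le2\tau Z_w^*=O(\eps_1)Z_\opt .
\]
Lemma \ref{lem:sample} with $\Gamma=1$ gives $\|x(w)-x_\opt\|^2=O(\eps_1)Z_\opt$. Thus $\|\hat x-x_\opt\|^2\le\eps Z_\opt$ for small $c$. The failure probabilities add up to less than $0.1$.
\end{proof}

\section{Regression from coherent queries}\label{sec:coherent}

In this section $\gamma\le1$, and the rows are written in a basis of the row space. We look for a matrix $M\succ0$ such that $1/(a_i^TMa_i)$ can replace $1/\ell_i$ as a weight. The ideal choice is $M_*=(A^TA)^{-1}$. It minimizes Tyler's objective
\[
G(M)=r\,\E\ln(a^TMa)-\ln\det M,
\]
where $a$ is a sampled row. The Hessian of $G$ turns out to have only $O(r)$ small eigenvalues, and this limits the accuracy needed in its gradient.

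For $M\succ0$ and symmetric $H$, put $M_H=M^{1/2}e^HM^{1/2}$ and $v=M^{1/2}a/\|M^{1/2}a\|$. Define
\[
g_M=r\,\E vv^T-I,\qquad\Var_v(H)=v^TH^2v-(v^THv)^2,\qquad\cE_M(H)=r\,\E\Var_v(H).
\]
Let $L=e^8$.

\begin{lem}\label{lem:taylor}
If $\|H\|\le4$, then
\begin{equation}\label{eq:taylor}
\frac1{2L}\cE_M(H)\le G(M_H)-G(M)-\langle g_M,H\rangle\le\frac L2\cE_M(H).
\end{equation}
Moreover, if $e^{-4}M_*\preceq M\preceq e^4M_*$ and $f_i=\ell_i/(a_i^TMa_i)$ on nonzero rows, then
\begin{equation}\label{eq:gap}
\|A(x_f-x_\opt)\|^2=O\big(G(M)-G(M_*)\big)Z_\opt .
\end{equation}
\end{lem}

\begin{proof}
We have $G(M_{tH})-G(M)=r\,\E\ln(v^Te^{tH}v)-t\tr H$. The second derivative of $\ln(v^Te^{tH}v)$ is the variance of the spectral distribution of $H$ in the state $v$, after an exponential tilt. For $t\in[0,1]$ the tilt multiplies each probability by a factor in $[1/L,L]$. As $\Var X=\min_c\E(X-c)^2$, the variance changes by a factor in the same interval. Taylor's theorem gives \eqref{eq:taylor}.

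Differences of $G$ do not depend on the basis, so for \eqref{eq:gap} we use normalized coordinates. Then $M_*=I$, $g_I=0$ and $M=e^H$ with $\|H\|\le4$. For a sampled row, $f=1/(u^TMu)$. Put $\xi=(b_i-a_i^Tx_\opt)/\|a_i\|$, so that $\E[u\xi]=0$ and $r\,\E\xi^2\le Z_\opt$. Then
\[
x_f-x_\opt=(r\,\E fuu^T)^{-1}\,r\,\E[(fu-M^{-1}u)\xi],
\]
and the inverse has norm at most $e^4$. Since $fu-M^{-1}u=fM^{-1}(Mu-(u^TMu)u)$, its squared norm is $O(\Var_u(M))$. This is $O(\Var_u(H))$ because the exponential is Lipschitz on $[-4,4]$. By Cauchy--Schwarz, $\|x_f-x_\opt\|^2=O(\cE_I(H))Z_\opt$. Now apply \eqref{eq:taylor} at $I$.
\end{proof}

\begin{algorithm}[h]
\caption{Regression from coherent queries}\label{alg:coherent}
\begin{algorithmic}[1]
\REQUIRE Coherent access with precision $\gamma\le1$, $\eps_1=c\eps$ for a small constant $c$, and $\mu=\eps_1/(\gamma^2r)$.
\STATE From $q_0=O(r\log r/\gamma^2)$ samples form $M_0=(\frac r{q_0}\sum_sa_sa_s^T/\tilde\ell_s)^{-1}$. Set $M=M_0$ and $\mathcal M=\{M':e^{-2\gamma}M_0\preceq M'\preceq e^{2\gamma}M_0\}$.
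\FOR{$O(\log(r/\eps))$ rounds}
\STATE Find a quadratic form $\widehat\cE$ with $\cE'\le\widehat\cE\le3\cE'$, where $\cE'(H)=\cE_M(H)+\mu\|H\|_F^2$.
\STATE Find $\hat g$ with $\langle\hat g-g_M,H\rangle^2\le\eps_1\widehat\cE(H)$ for all symmetric $H$.
\STATE Minimize $J(H)=\langle\hat g,H\rangle+L\widehat\cE(H)$ subject to $M_H\in\mathcal M$, and replace $M$ by $M_H$.
\ENDFOR
\STATE Return the least-squares solution of $O(r\log r+r/\eps)$ new samples with weights $1/(a_s^TMa_s)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:coherent}
If $0<\eps\le1$, $\gamma\le1$ and $\sinh^2\gamma\ge\eps$, then Algorithm \ref{alg:coherent} solves Problem \ref{prob} with $\widetilde O((\gamma r^2+r)/\eps)$ queries.
\end{thm}

\begin{proof}
Again $\gamma^2\ge\eps/2\ge\eps_1$, so the first and last steps cost $\widetilde O(r/\eps)$. By \eqref{eq:chernoff}, $M_*\in\mathcal M$ with probability at least $0.99$. Any two elements of $\mathcal M$ are within a factor $e^{4\gamma}$ of each other. Hence every feasible $H$ has $\|H\|\le4\gamma$ and $\mu\|H\|_F^2\le16\eps_1$. We run steps 3 and 4 so that their total failure probability is at most $0.01$.

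\emph{Cost of step 3.} The random form $H\mapsto r\Var_v(H)+\mu\|H\|_F^2$ is nonnegative, has mean $\cE'$, and is at most $(1+r/\mu)\cE'$. By \eqref{eq:chernoff}, twice its average over $\widetilde O(r/\mu)=\widetilde O(\gamma^2r^2/\eps)$ samples is a valid $\widehat\cE$.

\emph{Cost of step 4.} For $M\in\mathcal M$,
\[
r\,\E vv^T=\sum_{i:a_i\ne0}\frac{\ell_i}{a_i^TMa_i}M^{1/2}a_ia_i^TM^{1/2}\succeq e^{-8\gamma}I\succeq I/L .
\]
Thus $\cE_M(H)\ge\|H\|_F^2/L-r\,\E\langle vv^T,H\rangle^2$. The subtracted form is positive semidefinite with trace $r$, so at most $2Lr$ of its eigenvalues exceed $1/(2L)$. It follows that at most $2Lr$ eigenvalues of $\widehat\cE$ are below $1/(2L)$. All of them are at least $\mu$, and so
\[
\tr\widehat\cE^{-1}\le2Lr/\mu+2Lr^2=O(\gamma^2r^2/\eps_1).
\]
Estimate each coordinate of $g_M$ in an orthonormal eigenbasis of $\widehat\cE$ to within $\nu$. By Cauchy--Schwarz, $\langle\hat g-g_M,H\rangle^2\le\nu^2\tr(\widehat\cE^{-1})\widehat\cE(H)$, so $\nu=\Theta(\eps_1/(\gamma r))$ suffices. Since $\|vv^T\|_F=1$, Lemma \ref{lem:mean} achieves this with $\widetilde O(r/\nu)=\widetilde O(\gamma r^2/\eps)$ queries.

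\emph{Convergence.} For all $H$, step 4 gives $|\langle\hat g-g_M,H\rangle|\le\eps_1+\widehat\cE(H)/4$. With \eqref{eq:taylor}, the chosen $H$ therefore satisfies $G(M_H)-G(M)\le J(H)+\eps_1$. Define $H_*$ by $M_{H_*}=M_*$, and let $t=1/(12L^2)$. The matrix $M_{tH_*}$ is a weighted geometric mean of $M$ and $M_*$. This mean is monotone in both arguments \cite{Bhatia07}, so $M_{tH_*}\in\mathcal M$. Using $\widehat\cE(H_*)\le3\cE_M(H_*)+48\eps_1$ and then \eqref{eq:taylor},
\begin{align*}
J(H)\le J(tH_*)&\le t\langle g_M,H_*\rangle+2Lt^2\widehat\cE(H_*)+\eps_1\\
&\le t\Big(\langle g_M,H_*\rangle+\frac{\cE_M(H_*)}{2L}\Big)+2\eps_1\le-t\big(G(M)-G(M_*)\big)+2\eps_1 .
\end{align*}
Each round thus multiplies the gap $G(M)-G(M_*)$ by at most $1-t$ and adds at most $3\eps_1$. The initial gap is $O(r)$, by \eqref{eq:taylor} at $M_*$. After $O(\log(r/\eps))$ rounds it is $O(\eps_1)$. For small $c$, the result follows from \eqref{eq:gap} and Lemma \ref{lem:sample} with $\Gamma=e^4$.
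\end{proof}

\section{Lower bounds analysis}\label{sec:lower}

\subsection{The hard instances}

Let $\pi=(\pi_0,\ldots,\pi_r)$ be a positive rational probability vector, and let $N$ be an integer such that every $N/\pi_j$ is an even integer. We build a problem with $d=r$ that has $N/\pi_j$ identical rows of \emph{type} $j$. For $j\ge1$ these rows are $e_j^T$, with label $0$. For $j=0$ they are $(1,\ldots,1)$, with label $1$. Writing $x_0=1-\sum_{j\ge1}x_j$, we have
\begin{equation}\label{eq:chi}
\frac{Z(x)}N=\sum_{j=0}^r\frac{x_j^2}{\pi_j}=1+\sum_{j=0}^r\frac{(x_j-\pi_j)^2}{\pi_j}.
\end{equation}
In particular $Z_\opt=N$.

To find the scores, merge the rows of type $j$ into one row scaled by $\sqrt{N/\pi_j}$. The resulting $(r+1)\times r$ matrix has the unit left null vector $(-\sqrt{\pi_0},\sqrt{\pi_1},\ldots,\sqrt{\pi_r})$. Type $j$ therefore has total score $1-\pi_j$. It is sampled with probability $p_j=(1-\pi_j)/r$, and each of its rows has score $\pi_j(1-\pi_j)/N$.

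Let $m=\lfloor r/2\rfloor$, and fix rationals $\Lambda,t\in(0,1)$ with $t\le\tanh\gamma$. For $z\in\{\pm1\}^m$ and $k\in[m]$, set
\[
\pi_{2k-1}=\frac\Lambda{2m}(1+tz_k),\qquad\pi_{2k}=\frac\Lambda{2m}(1-tz_k).
\]
The one or two remaining types share the mass $1-\Lambda$ equally. Call $x$ \emph{good for $z$} if \eqref{eq:chi} is at most $1+\eps$.

A row of a paired type has two possible scores, whose ratio lies between $1$ and $(1+t)/(1-t)\le e^{2\gamma}$. We take their geometric mean as its estimate, and give exact scores for the other rows. These estimates have precision $\gamma$ and depend only on the type, not on $z$.

The sampling probabilities of pair $k$ are
\begin{equation}\label{eq:beta}
p_{2k-1}=\bar p(1-\beta z_k),\quad p_{2k}=\bar p(1+\beta z_k),\qquad\bar p\le\frac1r,\quad\beta=\frac{\Lambda t}{2m-\Lambda}\le\frac{\Lambda t}m .
\end{equation}
Let $\ket{\psi_z}=\sum_j\sqrt{p_j}\ket j$. Then $\ket{\psi_z}=R_z\ket\psi$, where $\ket\psi$ is a fixed state and $R_z$ rotates the plane of pair $k$ by the angle $z_k\varphi$. Here $\varphi=\frac12\arcsin\beta$, so $\sin^2\varphi\le\beta^2/2$.

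The next lemma shows that the row indices do not reveal the multiplicities when $N$ is large.

\begin{lem}\label{lem:hide}
If $S(r,\eps,\gamma)\le q$, then some algorithm receiving only $q$ independent types with distribution $p$ finds a good vector with probability at least $1/2$, for every $z$. If $Q(r,\eps,\gamma)\le q$ and $t\le1/2$, then the same is true of some algorithm whose only access to $z$ is $q$ controlled uses of $R_z^{\pm1}$.
\end{lem}

\begin{proof}
For the first claim, order the rows uniformly at random. Their number does not depend on $z$. With probability at least $1-q^2/N$ no row is sampled twice. Given this event and the types, the indices form a uniformly random tuple of distinct elements. So the samples can be simulated from the types with error at most $q^2/N$. Take $N\ge6q^2$.

For the second claim, let $n'=N\max_j(N/\pi_j)$, and index the rows by pairs $(j,i)$ with $0\le j\le r$ and $0\le i\le n'$. Choose independent uniformly random sets $T_j\subseteq[n']$ of size $N/\pi_j$. Row $(j,i)$ has type $j$ if $i\in T_j$, and is otherwise zero with label zero. Then
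\[
\ket{\LR}=\Big(\sum_j\ket j\bra j\otimes G_{T_j}\Big)(R_z\ket\psi\otimes\ket0).
\]
Together with a fixed preparation of $\ket\psi$, this formula defines a valid sampler. The row oracle can be implemented from the membership oracles of the $T_j$, with no other knowledge of $z$.

Fix $z$. One at a time, replace the set $T_j$ of each paired type by a random set whose size is the average of the two possible sizes. Since $(1+t)/(1-t)\le3$, each size changes by a factor of at most $2$. All sizes lie between $N$ and $n'/N$. By Lemma \ref{lem:count}, the probability that the output is good for $z$ changes by $O(r\sqrt{q/N^{1/3}})$ in total. This is at most $1/6$ for large $N$. The sets are now independent of $z$, so the algorithm can generate them itself.
\end{proof}

\subsection{The threshold}

We first show that a good vector gives a guess that is correlated with $z$.

\begin{lem}\label{lem:decode}
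Let $t\le1/2$. There is a map $x\mapsto\zeta(x)\in[-1,1]^m$ such that, if $x$ is good for $z$, then
\[
\frac1m\sum_k\zeta_kz_k\ge1-\frac\eps{(1+\eps)\Lambda t^2}.
\]
\end{lem}

\begin{proof}
For pair $k$, write $(y,y')=(x_{2k-1},x_{2k})$ and define
\[
h_k(z_k)=\frac m\Lambda\cdot\frac{(y+y')^2}{y^2/\pi_{2k-1}+y'^2/\pi_{2k}},
\]
with $h_k=0$ if $y=y'=0$. By Cauchy--Schwarz, $h_k\le1$. If $(y,y')\ne0$, let $\omega=(y^2-y'^2)/(y^2+y'^2)$. Then
\[
\frac{y^2}{\pi_{2k-1}}+\frac{y'^2}{\pi_{2k}}=\frac{2m}\Lambda(y^2+y'^2)\frac{1-t\omega z_k}{1-t^2},\qquad\frac{(y+y')^2}{y^2+y'^2}\le1+\sqrt{1-\omega^2}\le2-\frac{\omega^2}2 .
\]
Because $t\le1/2$, it follows that
\[
\frac{h_k(1)+h_k(-1)}2\le(1-t^2)\frac{1-\omega^2/4}{1-t^2\omega^2}\le1-t^2 .
\]
So the function $1-h_k$ on $\{\pm1\}$ is nonnegative and has mean $c_k\ge t^2$. We can write it as $c_k(1-\zeta_kz_k)$, where $\zeta_k\in[-1,1]$ depends only on $x$. Applying Cauchy--Schwarz to the pairs and the remaining types gives
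\[
1=\Big(\sum_{j=0}^rx_j\Big)^2\le\frac{Z(x)}N\Big(1-\Lambda+\frac\Lambda m\sum_kh_k(z_k)\Big)\le(1+\eps)\Big(1-\frac{\Lambda t^2}m\sum_k(1-\zeta_kz_k)\Big).
\]
Rearranging proves the claim.
\end{proof}

Let $z^{(k)}$ be $z$ with its $k$th sign flipped. For unit vectors $\phi_z$, define their \emph{total influence} as $\mathcal I=\frac14\sum_k\E_z\|\phi_z-\phi_{z^{(k)}}\|^2$, with $z$ uniform.

\begin{lem}\label{lem:influence}
If a measurement of $\phi_z$ produces $\zeta\in[-1,1]^m$, then $\E(\sum_k\zeta_kz_k)^2\le4m\mathcal I+2m$. If $\phi_z$ is prepared from a fixed state by fixed unitaries and $q$ controlled uses of $R_z^{\pm1}$, then $\mathcal I\le q\beta$.
\end{lem}

\begin{proof}
Consider $\Psi=2^{-m/2}\sum_z\ket z\otimes\phi_z$. Let $\ket\pm$ be the Hadamard basis of a qubit, and let $\sigma_k$ be $\ket+\bra-$ acting on the $k$th qubit. Multiplication by $z_k$ is $\sigma_k+\sigma_k^\dagger$, and $\mathcal I=\sum_k\|\sigma_k\Psi\|^2$.

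After dilating the measurement, the $\zeta_k$ are commuting Hermitian contractions on the second factor. Put $Y=\sum_k\sigma_k\otimes\zeta_k$. Then $\|Y\Psi\|^2\le m\mathcal I$ by Cauchy--Schwarz, and $[Y,Y^\dagger]=\sum_k[\sigma_k,\sigma_k^\dagger]\otimes\zeta_k^2\preceq mI$. Hence
\[
\E\Big(\sum_k\zeta_kz_k\Big)^2=\|(Y+Y^\dagger)\Psi\|^2\le2\|Y\Psi\|^2+2\|Y^\dagger\Psi\|^2\le4m\mathcal I+2m .
\]

For the second claim, $\mathcal I$ is the expectation of $\mathcal N=\sum_k\sigma_k^\dagger\sigma_k$. It starts at zero, and fixed unitaries do not change it. A query is block diagonal with respect to the planes of the pairs. On plane $k$ it acts as $\cos\varphi\pm\sin\varphi\,(\sigma_k+\sigma_k^\dagger)\otimes O$, where $O$ is the rotation by a right angle. Since $\|[\mathcal N,\sigma_k+\sigma_k^\dagger]\|=1$, the commutator of a query with $\mathcal N$ has norm at most $\sin\varphi\le\beta$. Each query thus raises $\mathcal I$ by at most $\beta$.
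\end{proof}

\begin{thm}\label{thm:lower}
Let $\theta\in(0,1]$, $0<\eps\le1/8$, $r\ge150/\theta^2$ and $\sinh^2\gamma\ge(1+\theta)\eps$. Then
\[
S(r,\eps,\gamma)=\Omega\big(\theta^2\min\{\gamma^2,1\}r^3/\eps^2\big),\qquad Q(r,\eps,\gamma)=\Omega\big(\theta^2\min\{\gamma,1\}r^2/\eps\big).
\]
\end{thm}

\begin{proof}
Put $\bar\eps=\eps/(1+\eps)$ and $t_0=\min\{\tanh\gamma,1/2\}$. We have $\bar\eps\le1/9$ and
\[
\tanh^2\gamma\ge\frac{(1+\theta)\eps}{1+(1+\theta)\eps}=\bar\eps\Big(1+\frac\theta{1+(1+\theta)\eps}\Big),
\]
so $t_0^2\ge(1+0.8\theta)\bar\eps$. Choose rationals
\[
t\in[(1-\theta/20)t_0,\ t_0],\qquad\Lambda\in\big[(1+0.5\theta)\bar\eps/t^2,\ (1+0.6\theta)\bar\eps/t^2\big].
\]
Then $t^2\ge(1+0.62\theta)\bar\eps$, so $\Lambda<1$. Also $t=\Theta(\min\{\gamma,1\})$, and $\beta\le2\eps/(tm)$ by \eqref{eq:beta}.

Consider either algorithm from Lemma \ref{lem:hide}. By Lemma \ref{lem:decode}, it achieves $\sum_k\zeta_kz_k\ge\theta m/3$ with probability at least $1/2$. Since $m\ge72/\theta^2$, Lemma \ref{lem:influence} shows that the states it measures satisfy
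\[
\mathcal I\ge\theta^2m/72-1/2\ge\theta^2m/144 .
\]
For coherent queries $\mathcal I\le q\beta$, and so $q=\Omega(\theta^2tm^2/\eps)$.

For measured samples, the types can be obtained by measuring $\phi_z=\psi_z^{\otimes q}$. These states have nonnegative amplitudes, so
\[
\|\phi_z-\phi_{z^{(k)}}\|^2\le q\|\psi_z-\psi_{z^{(k)}}\|^2=8q\bar p\sin^2\varphi\le4q\beta^2/r .
\]
Thus $\mathcal I\le mq\beta^2/r$, and $q=\Omega(\theta^2r/\beta^2)=\Omega(\theta^2t^2r^3/\eps^2)$.
\end{proof}

The hardness is not caused by ill conditioning. If $r$ is even and $\Lambda,t\le1/2$, the eigenvalues of $A^TA$ lie between $2Nr/(3\Lambda)$ and $3Nr/\Lambda$, so $A$ has condition number less than $3$.

\subsection{Coarse or missing scores}

For large $\gamma$, one member of each pair can have very little mass. By \eqref{eq:chi}, mistaking it for the other member is then expensive, so the algorithm has to identify many signs with high confidence.

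\begin{thm}\label{thm:log}
If $0<\eps\le1/8$, $r\ge150$ and $1\le\gamma\le\infty$, then $S(r,\eps,\gamma)=\Omega(r^3\eps^{-2}\min\{\gamma,\log r\})$.
\end{thm}

\begin{proof}
Let $K=\lfloor\min\{e^{2\gamma},m\}\rfloor$. If $K<10^5$, the claim follows from Theorem \ref{thm:lower} with $\theta=1$. Otherwise take $t=(K-1)/(K+1)$ and a rational $\Lambda\in[5\eps,6\eps]$. Each pair has a \emph{heavy} member of mass $\frac\Lambda m\frac K{K+1}$ and a \emph{light} member of mass $\frac\Lambda m\frac1{K+1}$.

For an output $x$, let $\mathcal J=\{j\in[2m]:x_j\ge\Lambda/(4m)\}$. In the last sum of \eqref{eq:chi}, a heavy type outside $\mathcal J$ contributes at least $0.7^2\Lambda/m>2\eps/m$. A light type in $\mathcal J$ contributes at least $0.2^2K\Lambda/m\ge K\eps/(5m)$. So if $x$ is good, then
\begin{equation}\label{eq:J}
\mathcal J\text{ meets at least }m/2\text{ pairs and contains at most }5m/K\text{ light types.}
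\end{equation}

Let $z$ be uniform, and suppose that $\mu:=q\beta^2/r\le10^{-5}\ln K$. Let $n_j$ be the number of samples of type $j$. By \eqref{eq:beta}, the likelihood factorizes over the pairs. Given the types, the signs $z_k$ are therefore independent, with log odds
\[
\lambda_k=(n_{2k}-n_{2k-1})\ln\frac{1+\beta}{1-\beta}.
\]
Given $z$, the difference of the counts has mean at most $2q\beta/r$ in absolute value and variance at most $2q/r$. The logarithm is at most $3\beta$. Hence $\E|\lambda_k|\le6\mu+3\sqrt{2\mu}\le0.01\ln K$. Call pair $k$ \emph{decided} if $|\lambda_k|>\frac12\ln K$. By two applications of Markov's inequality, the probability that more than $m/4$ pairs are decided is at most $0.08$.

Condition on types for which at most $m/4$ pairs are decided, and on the randomness of the algorithm. This fixes $\mathcal J$. For \eqref{eq:J} to hold, $\mathcal J$ must meet at least $m/4$ undecided pairs. Select one member of $\mathcal J$ from each of them. The selected types are light independently, each with probability at least $1/(2\sqrt K)$. The number of light ones thus has mean $\nu\ge m/(8\sqrt K)\ge10m/K$ and variance at most $\nu$. By Chebyshev's inequality and $K\le m$, it is at most $5m/K$ with probability at most $4/\nu\le32/\sqrt K<0.11$.

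The output is good with probability less than $0.2$, so Lemma \ref{lem:hide} gives $S(r,\eps,\gamma)>q$. Hence $S(r,\eps,\gamma)\ge10^{-5}r\ln K/\beta^2$. Since $\beta\le6\eps/m$, the theorem follows.
\end{proof}

In both theorems, $t$ and $\Lambda$ can be chosen with denominators polynomial in $r/\eps$. The values of $N$ and $n$ needed in Lemma \ref{lem:hide} are then polynomial in $r/\eps$ as well.

\section{Conclusions}

For least squares on tall matrices, a leverage score sampler is much less useful without accurate scores. With worst-case errors, a sample size nearly linear in the rank is possible below the threshold $\sinh^2\gamma=\eps$. Above it, the cost is cubic in the rank for measured samples, and at least quadratic for coherent queries.

Some questions remain. With coherent queries and no scores, our bounds leave the complexity between $\Omega(r^2/\eps)$ and $O(r^3\log r/\eps^2)$. We have counted samples and queries only, and have not optimized the classical post-processing or the size of $n$ in the lower bounds. Finally, we treated the unregularized problem. It would be interesting to know whether the same bounds hold for the ridge regression of \cite{Shao23}, with the statistical dimension in place of the rank.

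\end{document}
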